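# Sharp Regret Bounds for Equality-Minded Treatment Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner who gives priority to the poor must learn about a part of the outcome distribution on which an experiment has few observations. This paper determines the statistical cost of that priority. For every continuous equality-minded rank-dependent social welfare function, including those with unbounded weights, we bound the regret of empirical welfare maximization under a second moment condition. Among rules that select from the policy class, and in the worst case over classes of given VC-dimension, the bound is optimal up to a universal constant at every sample size. Regret of order $n^{-1/2}$ is attainable on all VC classes if and only if the total weight on the poorest fraction $\tau$ is $O(\sqrt{\tau/\log(1/\tau)})$. In contrast to binary classification, leaving the policy class cannot remove this logarithm. Leaving the class does help for the extended Gini family, where we find the large-sample minimax regret of every VC class up to a universal constant.

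**Keywords:** Treatment choice, Minimax regret, Rank-dependent welfare, Gini coefficient, Improper learning

## 1 Introduction

When experimental data are used to decide who should receive a treatment, the quality of the decision depends on what the planner values. Average income is estimated from the whole sample, whereas the income of the poorest percentile is estimated from a small part of it. The data needed for a good decision should therefore grow with the planner's aversion to inequality. We ask how fast.

Kitagawa and Tetenov (2021), henceforth KT, study this problem for the rank-dependent social welfare function (SWF)

$$W(F)=\int_0^1F^{-1}(\tau)\,\omega(\tau)\,d\tau, \tag{1.1}$$

where the weights $\omega$ are non-increasing and integrate to one. Let $n$ be the sample size, $v$ the VC-dimension of the policy class, $\kappa$ the overlap constant and $\Upsilon$ the scale of the outcomes. Up to constants, their Theorem 3.1 bounds the regret of empirical welfare maximization (EWM) from above, and their Theorem 3.2 bounds the regret of any rule from below, by

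$$\omega(0)\,\frac{\Upsilon}{\kappa}\sqrt{\frac vn}\qquad\text{and}\qquad \omega(\tau)\sqrt{\tau}\;\Upsilon\sqrt{\frac vn}, \tag{1.2}$$

respectively. The lower bound holds for $v\ge2$ and $n\ge4(v-1)/\tau$. The two expressions agree in $n$ and $v$, but not in the weights or the overlap. The upper bound is infinite when the weights are unbounded.

We show that neither expression is the right one in general. Write $g(\tau)=\int_0^\tau\omega$ for the weight on the poorest fraction $\tau$. Theorems 3.1 and 3.2 show that the minimax regret of rules selecting from the class, in the worst case over classes, is

$$\Upsilon\sup_{0<\tau\le1}g(\tau)\min\left\{1,\sqrt{\frac{v\,(1+\log(1/\tau))}{\kappa n\tau}}\right\} \tag{1.3}$$

up to universal constants. The normalized EWM rule of KT attains it, under weaker assumptions than theirs.

We then turn to rules that may leave the class. Theorem 4.1 gives a rule that, in large samples, replaces $\log(1/\tau)$ by the smaller $\log(1/g(\tau))$. Its leading term is at most of order $\Upsilon\sqrt{\omega(0)v/(\kappa n)}$, so the factor $\omega(0)/\kappa$ in (1.2) is reduced to its square root. Theorem 4.2 shows that no rule can remove the remaining logarithm in general. This yields a necessary and sufficient condition on the SWF for $n^{-1/2}$ regret.

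Section 1.1 reviews earlier work and Section 2 describes the welfare criteria. Section 3 analyzes EWM, Section 4 treats arbitrary rules, and Section 5 evaluates the bounds in examples. The proofs are in Appendix A.

### 1.1 Related Literature

The regret approach to treatment choice goes back to Manski (2004). For additive welfare, Kitagawa and Tetenov (2018) establish the rate $\sqrt{v/n}$, and the variance-dependent bounds of Athey and Wager (2021) scale as $\kappa^{-1/2}$. The criteria (1.1) are those of Weymark (1981) and Yaari (1988). Our framework and the estimator of Section 3 are due to KT.

Several later papers treat nonlinear criteria with estimated propensity scores. Fan, Qi and Xu (2025) consider the mean outcome of the poorest fraction of the population. Terschuur (2025) considers criteria based on U-statistics, and Ai, Wu and Zhang (2026) criteria with finitely many intermediate parameters. Wan, Li and Wu (2026) allow weak overlap and general functionals of a bounded outcome that are Lipschitz in the supremum norm. Their bound is proportional to the Lipschitz constant, which for (1.1) is proportional to $\omega(0)$. In supervised learning, Leqi et al. (2022) use the same norm for Hölder functionals. For $g(\tau)=\sqrt\tau$, a supremum-norm argument gives the rate $n^{-1/4}$, while we find the exact rate to be $\sqrt{\log n/n}$. To our knowledge, no earlier work determines how minimax regret depends on a general weight function.

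The closest methods come from binary classification with a small optimal error. Hanneke, Larsen and Zhivotovskiy (2024) show that rules confined to the class must lose a logarithmic factor, and Theorem 3.2(i) adapts their construction. They also observe that near-optimal classifiers either resemble one another or disagree in a way that can be exploited. That idea motivates Theorem 4.1. Mathiasen, Qian and Zhivotovskiy (2026) show that unrestricted classifiers avoid the logarithm entirely. Theorem 4.2 shows that this conclusion fails for rank-dependent welfare.

We also use peeling for ratio-type processes (Giné and Koltchinskii, 2006), a dual representation in the spirit of Rockafellar and Uryasev (2000), and a pairwise interpolation argument related to that of Baker and Pixley (1975).

## 2 Treatment Choice with General Rank Weights

An individual has covariates $X\in\mathcal X$ and potential outcomes $Y_0,Y_1\ge0$. A policy is a decision set $G\subset\mathcal X$, which gives treatment 1 to those with $X\in G$. It induces the outcome distribution and welfare

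$$F_G(y)=P(Y_1\le y,X\in G)+P(Y_0\le y,X\notin G),\qquad W(G)=\int_0^\infty\Lambda(F_G(y))\,dy .$$

**Assumption 2.1 (SWF).** The function $\Lambda:[0,1]\to[0,1]$ is continuous, convex and non-increasing, with $\Lambda(0)=1$ and $\Lambda(1)=0$.

**Assumption 2.2 (VC).** The policy class $\mathcal G$ has VC-dimension $v$, where $1\le v<\infty$.

Put $g=1-\Lambda$, and let $\omega$ be its right derivative (its left derivative at 1). KT require $b\equiv\omega(0)=|\Lambda'(0)|$ to be finite, but we allow $b=\infty$. Since $g$ is concave, it is subadditive, $g(\tau)\ge\tau$, and $g(\tau)/\tau$ is non-increasing.

Let $L(\tau)=1+\log(1/\tau)$. Our bounds depend on the SWF through

$$\Phi(\epsilon)=\sup_{0<\tau\le1}g(\tau)\min\left\{1,\sqrt{\frac{\epsilon L(\tau)}{\tau}}\right\},$$

$$\Gamma=\sup_{0<\tau\le1}g(\tau)\sqrt{\frac{L(\tau)}{\tau}},\qquad \Gamma_\circ=\sup_{0<\tau\le1}g(\tau)\sqrt{\frac{L(g(\tau))}{\tau}} .$$

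On $(0,1]$, the function $\tau L(\tau)$ increases and $L(\tau)/\tau$ decreases. Together with $\tau\le g(\tau)\le\min\{1,b\tau\}$, this gives

$$\min\{1,\sqrt\epsilon\}\le\Phi(\epsilon)\le\Gamma\sqrt\epsilon,\qquad 1\le\Gamma_\circ\le\Gamma\le\sqrt{b(1+\log b)},\qquad\Gamma_\circ\le\sqrt b. \tag{2.1}$$

## 3 EWM for General Equality-Minded Welfare

The data are $n$ independent draws of $Z=(Y,D,X)$, where $D\in\{0,1\}$ is the experimental treatment and $Y=Y_D$. The propensity score $e(x)=P(D=1|X=x)$ is known. Let $\mathcal P$ be the set of populations satisfying the following conditions.

**Assumption 3.1.**

*(UCF)* $(Y_0,Y_1)$ is independent of $D$ given $X$.

*(SM)* $E[Y_0^2]\le\Upsilon^2$ and $E[Y_1^2]\le\Upsilon^2$.

*(SO)* $\kappa\le e(x)\le1-\kappa$ for all $x$, where $0<\kappa\le1/2$.

The tail condition of KT is $\int_0^\infty\sqrt{P(Y_d>y)}\,dy\le\Upsilon$. It implies (SM) by Minkowski's inequality, and is strictly stronger. Our lower bounds use outcomes in $[0,\Upsilon]$, so they hold under either condition.

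A *rule* $\widetilde G$ is a possibly randomized map from samples to decision sets. It is *proper* if its values lie in $\mathcal G$. Its worst-case regret is

$$\mathcal R_n(\widetilde G)=\sup_{P\in\mathcal P}E_{P^n}\Big[\sup_{G\in\mathcal G}W(G)-W(\widetilde G)\Big].$$

Our lower bounds for arbitrary rules also cover fractional assignments $\delta:\mathcal X\to[0,1]$. Indeed, as in KT's Theorem 2.1, Jensen's inequality shows that the random set $\{\delta\ge U\}$, with $U$ uniform, has expected welfare at least that of $\delta$.

Let $w_i=D_i/e(X_i)+(1-D_i)/(1-e(X_i))$. The normalized EWM rule is

$$\widehat G\in\arg\max_{G\in\mathcal G}\widehat W(G),\qquad \widehat W(G)=\int_0^\infty\Lambda(\widehat F_G(y))\,dy,$$

$$\widehat F_G(y)=\frac{\sum_iw_i1\{D_i=1_G(X_i)\}1\{Y_i\le y\}}{\sum_iw_i1\{D_i=1_G(X_i)\}} .$$

If the denominator vanishes, $\widehat F_G$ is the point mass at $\min_iY_i$.

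Throughout the paper,

$$\epsilon=\frac{v}{\kappa n},$$

and $c,C$ are positive universal constants that may change from line to line. We make the customary measurability assumptions on suprema and maximizers. They hold, for example, when $\mathcal G$ is countable.

### 3.1 Sharp Optimality of EWM

**Theorem 3.1.** *Under Assumptions 2.1, 2.2 and 3.1, for every $n\ge1$,*

$$\mathcal R_n(\widehat G)\le C\,\Upsilon\,\Phi(\epsilon).$$

*Proof.* See Appendix A.

By (2.1), this implies the upper bound in (1.2), with $b/\kappa$ improved to $\sqrt{b(1+\log b)/\kappa}$. It also shows that EWM is uniformly consistent for every SWF in Assumption 2.1, because $\Phi(\epsilon)\to0$ as $\epsilon\to0$. The gain arises because $\widehat F_G(y)$ is most accurate where $F_G(y)$ is small, which is where the weights are large.

**Theorem 3.2.** *(i) For each $v\ge1$ there is a class $\mathcal G_v$ of VC-dimension $v$ such that, for every SWF in Assumption 2.1 and all $n,\kappa,\Upsilon$, every proper rule satisfies*

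$$\mathcal R_n(\widetilde G)\ge c\,\Upsilon\,\Phi(\epsilon).$$

*(ii) Under Assumptions 2.1 and 2.2, every rule satisfies*

$$\mathcal R_n(\widetilde G)\ge c\,\Upsilon\,\omega(\tau)\sqrt{\tau\epsilon}\qquad\text{whenever }\epsilon\le\tau\le1 .$$

*Proof.* See Appendix A.

Part (i) shows that Theorem 3.1 is sharp in $(\Lambda,\Upsilon,\kappa,v,n)$ jointly. Part (ii) is KT's lower bound with the dependence on overlap added. It has no logarithm, and the next section examines whether rules that leave $\mathcal G$ can attain it.

## 4 Extensions

### 4.1 Combining Policies

Suppose that $b<\infty$ and that the planner may combine policies, while regret is still measured against $\mathcal G$. Let $\bar k$ be the smallest positive integer with $2^{9\bar k}\ge b$, and put $\bar m=2^{\bar k}$. Let $\mathcal G^+$ consist of the sets given by formulas in $\cup$, $\cap$ and complement with at most $34\bar m^7$ occurrences of members of $\mathcal G$. Let $\widehat G^+$ maximize $\widehat W$ over $\mathcal G^+$, and define

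$$\widehat G^\circ=\begin{cases}\widehat G^+&\text{if }\widehat W(\widehat G^+)>\widehat W(\widehat G)+2\Upsilon/\bar m,\\ \widehat G&\text{otherwise.}\end{cases}$$

**Theorem 4.1.** *Under Assumptions 2.1, 2.2 and 3.1, if $b<\infty$, then for every $n\ge1$,*

$$\mathcal R_n(\widehat G^\circ)\le C\,\Upsilon\big(\Gamma_\circ\sqrt\epsilon+b^2\epsilon\big)\le C\,\Upsilon\big(\sqrt{b\epsilon}+b^2\epsilon\big).$$

*Proof.* See Appendix A.

If combining policies raises welfare appreciably, the gain covers the cost of searching the larger class. If it does not, we show that the good policies in $\mathcal G$ must produce their low outcomes in largely the same part of the population. This limits the extent to which EWM can overfit.

### 4.2 Limits on Arbitrary Rules

**Theorem 4.2.** *Let Assumption 2.1 hold, and let $I_1,\dots,I_v\subset(0,1)$ be disjoint open intervals on none of which $\Lambda$ is affine. There is $\gamma>0$, depending only on these intervals and the restrictions of $\Lambda$ to them, such that for $\mathcal G=\mathcal G_v$ and all $n,\kappa,\Upsilon$, every rule satisfies*

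$$\mathcal R_n(\widetilde G)\ge c\,\Upsilon\sup_{\tau>0:\ g(\tau)\le\gamma}g(\tau)\min\left\{1,\sqrt{\frac{\epsilon L(g(\tau))}{\tau}}\right\}.$$

*Proof.* See Appendix A.

For $v=1$, the hypothesis excludes only additive welfare. It holds for every $v$ if the weights take infinitely many values, and in particular if they are unbounded.

The proof uses the curvature of $\Lambda$ to create many equally good policies. Each exposes a different small group to the risk of zero income, and any policy that exposes none of the groups is worse. Even an unrestricted planner must then find the safest of many groups.

The obstruction already occurs for a class used in KT's application. This is the *quadrant class*, which consists of the products of two open half-lines in $\mathbb R^2$.

**Corollary 4.1.** *Fix $\kappa$, $\Upsilon$ and an SWF satisfying Assumption 2.1. The following are equivalent.*

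*(a) $\Gamma<\infty$, that is, $g(\tau)=O(\sqrt{\tau/\log(1/\tau)})$ as $\tau\to0$.*

*(b) $\mathcal R_n(\widehat G)=O(n^{-1/2})$ for every VC class.*

*(c) For the quadrant class, some sequence of rules has worst-case regret $O(n^{-1/2})$.*

*Moreover, if $g(\tau)=O(\tau^a)$ for some $a>0$, the minimax regret over all rules for the quadrant class has exact order $\Phi(1/n)$.*

*Proof.* See Appendix A.

## 5 Illustration

**Extended Gini welfare.** Let $\Lambda(\tau)=(1-\tau)^{k-1}$ with $k\ge2$. Then $b=k-1$, $g(1/k)\ge c$ and $\omega(1/k)\ge ck$. The orders of regret are as follows.

| Bound | Order |
|---|---|
| KT, upper bound | $\Upsilon\,(k/\kappa)\sqrt{v/n}$ |
| KT, lower bound | $\Upsilon\sqrt{kv/n}$ |
| Minimax over proper rules, worst class, all $n$ | $\Upsilon\min\{1,\sqrt{kv\log k/(\kappa n)}\}$ |
| Minimax over all rules, every class, $\kappa n\ge k^3v$ | $\Upsilon\sqrt{kv/(\kappa n)}$ |

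The third row follows from Theorems 3.1 and 3.2(i). The fourth follows from Theorem 4.1 and Theorem 3.2(ii) at $\tau=1/k$. Both also hold for the mean outcome of the poorest fraction $\alpha$, with $k=2/\alpha$.

**Power weights.** Let $g(\tau)=\tau^a$ with $0<a<1$, a case that KT's assumptions exclude. By Corollary 4.1, the minimax regret over all rules for the quadrant class has order

$$n^{-1/2}\quad\text{if }a>\tfrac12,\qquad\qquad(\log n/n)^a\quad\text{if }a\le\tfrac12 .$$

EWM attains both rates.

**Truncated weights.** Let $g(\tau)=\min\{b\tau,\sqrt\tau\}$, which satisfies KT's assumptions. The weights enter their upper bound through $b$ and their lower bound through $\sup_\tau\omega(\tau)\sqrt\tau\le1$. Apply Theorem 3.1, and Theorem 4.2 at $\tau=b^{-2}$ with intervals inside $(1/4,1)$. For $b$ large given $v$, and $n$ large, the minimax regret over all rules for $\mathcal G_v$ has order $\Upsilon\sqrt{\epsilon\log b}$. Both bounds in (1.2) are therefore off by unbounded factors, even at $\kappa=1/2$.

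## 6 Conclusion

The statistical cost of inequality aversion is governed by the cumulative weight $g$ rather than by the weight $\omega(0)$ on the lowest rank. For proper rules, (1.3) gives the worst-case cost up to universal constants. For arbitrary rules, we have found the exact boundary for $n^{-1/2}$ regret, the exact rate whenever $g$ decays at least polynomially, and the large-sample dependence on the extended Gini parameter. We have not obtained a formula for arbitrary rules that is sharp uniformly over all SWFs and sample sizes. Estimated propensity scores and efficient computation are also outside our results.

## A Appendix: Lemmas and Proofs

### A.1 The upper bound for EWM

In the proofs of the upper bounds, we rescale outcomes so that $\Upsilon=1/2$. Since $\Lambda(\tau)\le1-\tau$, every decision set has $0\le W(G)\le E[Y_0+Y_1]\le1$. By Chebyshev's inequality, $F_G(y)\ge1/2$ for $y\ge1$.

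Let $w=D/e(X)+(1-D)/(1-e(X))$, and define

$$\mu f=E[wf(Z)]=Ef(Y_0,0,X)+Ef(Y_1,1,X),\qquad\mu_nf=\frac1n\sum_iw_if(Z_i).$$

Thus $\mu$ is a measure of mass 2, and $E[(wf)^2]\le\mu f^2/\kappa$. Put $S_G=\{D=1_G(X)\}$ and $S_{G,y}=S_G\cap\{Y\le y\}$. Then

$$\mu(S_G)=1,\qquad F_G(y)=\mu(S_{G,y}),\qquad\widehat F_G(y)=\mu_n(S_{G,y})/\mu_n(S_G).$$

We use the following known facts. In (F3)–(F5), $\mathcal F$ has envelope $H$ and satisfies the covering bound in (F2), and $U=\sup_{\mathcal F}|P_nf-Pf|$.

**(F1)** Boolean formulas with at most $K$ occurrences of sets from classes of VC-dimension at most $v$ define a class of VC-dimension at most $CvK(1+\log K)$. This follows from Sauer's lemma, since they pick out at most $C^K(3N/v)^{vK}$ subsets of $N\ge v$ points.

**(F2)** A VC-subgraph class of dimension at most $d$, $d\ge1$, with envelope $H$ is covered by $(C/\delta)^{2d}$ balls of $L_2(Q)$-radius $\delta\|H\|_{Q,2}$, for every $Q$ and $0<\delta\le1$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). The bound persists if the class and its envelope are multiplied by $w$, or if the envelope is enlarged.

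**(F3)** $\|U\|_2\le C\sqrt{d\,PH^2/n}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).

**(F4)** If $H\le M$ and $\sup_{\mathcal F}Pf^2\le\sigma^2\le PH^2$, then $EU\le C(\sigma\sqrt{d\lambda/n}+Md\lambda/n)$, where $\lambda=1+\log(\|H\|_{P,2}/\sigma)$ (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1).

**(F5)** Under the same conditions, $U\le2EU+C(\sigma\sqrt{x/n}+Mx/n)$ with probability at least $1-\exp(-x)$, for each $x>0$ (Talagrand's inequality; see Bousquet, 2002).

Write $\epsilon_d=d/(\kappa n)$. The first lemma adapts these facts to $\mu$ and keeps $\kappa$ out of the logarithm.

**Lemma A.1.** *Let $\mathcal F$ be a VC-subgraph class of dimension at most $d$, with an envelope satisfying $\mu\bar f^2\le2$.*

*(a) $\|\sup_{\mathcal F}|\mu_nf-\mu f|\,\|_2\le C\sqrt{\epsilon_d}$.*

*(b) If $\bar f\le B$ with $B\ge1$, there is a random variable $\Xi$ with $\|\Xi\|_2\le C$ such that, for all $\tau\in(0,1]$ and all $f\in\mathcal F$ with $\mu f^2\le\tau$,*

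$$|\mu_nf-\mu f|\le\Xi\,r(\tau),\qquad r(\tau)=\sqrt{\epsilon_d\tau L(\tau)}+B\epsilon_dL(\tau).$$

*Proof.* Part (a) is (F3) applied to the functions $wf$.

For (b), let $U_\tau$ be the supremum of $|\mu_nf-\mu f|$ over $\mu f^2\le\tau$. Take $H=\max\{w\bar f,\kappa^{-1/2}\}$, $M=B/\kappa$ and $\sigma^2=\tau/\kappa$. Then $1/\kappa\le PH^2\le3/\kappa$, so (F4) gives $EU_\tau\le Cr(\tau)$. For $u\ge1$, (F5) with $x=uL(\tau)$ gives

$$P\big(U_\tau>Cu\,r(\tau)\big)\le\exp(-uL(\tau))\le\tau\exp(-u).$$

Summing over $\tau=2^{-j}$, $j\ge0$, shows that $\sup_jU_{2^{-j}}/r(2^{-j})$ has $L_2$-norm at most $C$. Rounding any $\tau$ up to a dyadic value increases $r$ by a factor of at most $\sqrt2$. ∎

We split the estimation error as $|\widehat W(G)-W(G)|\le J(G)+J'(G)$, where

$$J(G)=\int_0^1|g(\widehat F_G)-g(F_G)|\,dy,\qquad J'(G)=\Big|\int_1^\infty[g(\widehat F_G)-g(F_G)]\,dy\Big| .$$

Define the secant slope

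$$\beta_G(y)=\int_0^1\omega\big((1-t)F_G(y)+t\widehat F_G(y)\big)\,dt .$$

It is non-increasing in $y$. Whenever $F_G(y)>0$ or $b<\infty$, it satisfies

$$g(\widehat F_G)-g(F_G)=\beta_G\,(\widehat F_G-F_G),\qquad\beta_GF_G\le g(F_G). \tag{A.1}$$

The inequality follows on replacing $\widehat F_G$ by zero in the integral.

**Lemma A.2.** *Let $\mathcal H$ be a class of decision sets of VC-dimension at most $d$, with $\epsilon_d\le1$. Put $\Theta=\sup_{\mathcal H}|\mu_n(S_G)-1|$ and $\Omega=\{\Theta\le1/2\}$. Then $P(\Omega^c)\le C\epsilon_d$, and*

$$\|\Theta\|_2+\big\|1_\Omega\sup_{\mathcal H}J'\big\|_2\le C\sqrt{\epsilon_d},\qquad\big\|1_\Omega\sup_{\mathcal H}J\big\|_2\le C\,\Phi(\epsilon_d).$$

*Proof.* Lemma A.1(a) bounds $\|\Theta\|_2$, and Chebyshev's inequality then bounds $P(\Omega^c)$. On $\Omega$, every integrable $f\ge0$ supported on $S_G$ satisfies

$$\Big|\frac{\mu_nf}{\mu_n(S_G)}-\mu f\Big|\le2|\mu_nf-\mu f|+2\Theta\,\mu f. \tag{A.2}$$

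*The term $J'$.* For $y\ge1$, (A.1) gives $0\le\beta_G\le2$. Write $\beta_G=\int_0^21\{\beta_G>s\}\,ds$. Since $\beta_G$ is non-increasing,

$$J'(G)\le2\sup_{1\le\eta\le\infty}\Big|\int_1^\eta(\widehat F_G-F_G)\,dy\Big| .$$

The absolute value on the right equals the left side of (A.2) for $f=(\min\{Y,\eta\}-1)_+1_{S_G}$. By (F1), these functions form a VC-subgraph class of dimension at most $Cd$. They satisfy $\mu f\le1$ and have envelope $Y$, with $\mu Y^2\le1/2$. Lemma A.1(a) gives the bound.

*The term $J$.* Let $\tau_0\in(0,1]$ solve $\tau_0=\epsilon_dL(\tau_0)$. Fix $y$, write $F=F_G(y)$ and $\widehat F=\widehat F_G(y)$, and put $\tau=\max\{F,\tau_0\}$. Then $\epsilon_dL(\tau)\le\tau$. By (A.2) and Lemma A.1(b) with $B=1$, there is $\Xi_y$ with $\|\Xi_y\|_2\le C$ such that, on $\Omega$,

$$|\widehat F-F|\le\Xi_y\sqrt{\epsilon_d\tau L(\tau)}\qquad\text{for all }G\in\mathcal H .$$

If $F\ge\tau_0$, then (A.1) gives

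$$|g(\widehat F)-g(F)|\le\Xi_y\,g(F)\sqrt{\epsilon_dL(F)/F}\le\Xi_y\Phi(\epsilon_d).$$

If $F<\tau_0$, then $|\widehat F-F|\le\Xi_y\tau_0$, and concavity gives

$$|g(\widehat F)-g(F)|\le g(|\widehat F-F|)\le(1+\Xi_y)g(\tau_0)\le(1+\Xi_y)\Phi(\epsilon_d).$$

Integrate over $y\in[0,1]$ and apply Minkowski's inequality. ∎

**Proof of Theorem 3.1.** If $\epsilon>1$, then $\Phi(\epsilon)=1$ and regret is at most 1. Otherwise, apply Lemma A.2 to $\mathcal G$. Since $\widehat G$ maximizes $\widehat W$, its regret is at most $1_{\Omega^c}+2\cdot1_\Omega\sup_{\mathcal G}(J+J')$. The expectation of this quantity is at most $C(\epsilon+\sqrt\epsilon+\Phi(\epsilon))\le C\Phi(\epsilon)$. ∎

### A.2 The lower bounds of Section 3

In all lower bounds, $D$ is Bernoulli($\kappa$) and independent of $(Y_0,Y_1,X)$, and the potential outcomes are independent given $X$. We use outcomes in $[0,2]$. Multiplying them by $\Upsilon/2$ gives a population in $\mathcal P$ and multiplies regret by $\Upsilon/2$.

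Take distinct points $x_0$, $x_{ik}$ and $x'_{ik}$, for $1\le i\le v$ and $k\ge1$. We call $i$ the *block* of a point. The class $\mathcal G_v$ consists of the sets

$$G_{\mathbf k}=\bigcup_{i=1}^v\big(\{x_{ik_i}\}\cup\{x'_{il}:l<k_i\}\big),\qquad\mathbf k\in\{1,2,\dots\}^v .$$

It shatters $\{x_{11},\dots,x_{v1}\}$. It cannot shatter two points of one block, because including $x_{ik}$ determines $k_i$, and the points $x'_{il}$ enter in a fixed order. Its VC-dimension is therefore $v$.

**Lemma A.3.** *Let $N\ge2$, and suppose that $n\chi^2(Q_k\|Q_0)\le\frac18\log N$ for $k=1,\dots,N$. If $k$ is uniform on $\{1,\dots,N\}$, any estimator based on $n$ draws from $Q_k$ errs with probability at least $1/8$.*

*Proof.* We have $\chi^2(Q_k^n\|Q_0^n)\le N^{1/8}-1\le N/8$. With $\pi_k=Q_0^n(\hat k=k)$, the Cauchy–Schwarz inequality gives $Q_k^n(\hat k=k)\le\pi_k+\sqrt{N\pi_k/8}$. Since $\sum_k\pi_k\le1$, the average over $k$ is at most $1/N+1/\sqrt8<7/8$. ∎

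For an estimator $\hat{\mathbf k}$ of $\mathbf k$, let $\mathrm{err}$ denote the fraction of blocks with $\hat k_i\ne k_i$.

**Lemma A.4.** *For $N\ge2$ and $\tau\in(0,1]$, there are $0\le s<t\le\tau$ such that*

$$g(t)-g(s)\ge\tfrac1{16}\,g(\tau)\min\big\{1,\sqrt{\epsilon\log N/\tau}\big\} \tag{A.3}$$

*and the following holds. Take any base population with*

$$P(X=x_{ik},Y_1=0)=t/v\le P(X=x_{ik},Y_1=1)\qquad(i\le v,\ k\le N).$$

*Obtain $P_{\mathbf k}$ by moving mass $(t-s)/v$ from $Y_1=0$ to $Y_1=1$ at each point $x_{ik_i}$. If $\mathbf k$ is uniform on $\{1,\dots,N\}^v$, every estimator has $E[\mathrm{err}]\ge1/8$.*

*Proof.* Put $\rho=\epsilon\log N/64$ and $m=\lceil\sqrt{\tau/\rho}\,\rceil$. Among the points $\tau(j/m)^2$, $j=0,\dots,m$, some consecutive pair $s<t$ has $g(t)-g(s)\ge g(\tau)/m$. This gives (A.3). Also $\sqrt t-\sqrt s\le\sqrt\rho$, so $(t-s)^2\le4\rho t$.

Fix a block $i$ and the other coordinates of $\mathbf k$. Let $Q_k$ be the law of one observation when $k_i=k$, and let $Q_0$ be its law when block $i$ is left unchanged. These laws differ at two atoms, each of $Q_0$-mass at least $\kappa t/v$, and by $\kappa(t-s)/v$ at each. Hence

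$$n\chi^2(Q_k\|Q_0)\le\frac{2\kappa n(t-s)^2}{vt}\le\frac{8\rho}{\epsilon}=\frac{\log N}8 .$$

Apply Lemma A.3 and average. ∎

We will also use the following consequence of concavity:

$$g\big(s+(t-s)\,\mathrm{err}\big)-g(s)\ge\mathrm{err}\cdot\big(g(t)-g(s)\big). \tag{A.4}$$

**Proof of Theorem 3.2.** (i) Restricting the supremum defining $\Phi$ to $\tau\le1/6$ loses at most a factor of 6. Fix such a $\tau$ and put $N=\lfloor1/(2\tau)\rfloor-1$. Then $N\ge2$ and $\log N\ge cL(\tau)$. Take $s,t$ from Lemma A.4.

The base population puts mass $2t/v$ on each of $x_{i1},\dots,x_{iN},x'_{iN}$, for every $i$. These masses sum to $2t(N+1)\le1$, and the remainder is placed at $x_0$. Let $Y_0=1$, and let $Y_1$ be Bernoulli(1/2).

Every $G_{\hat{\mathbf k}}\in\mathcal G_v$ treats exactly one support point in each block. This point is $x_{i\hat k_i}$ if $\hat k_i\le N$, and $x'_{iN}$ otherwise. Under $P_{\mathbf k}$, therefore,

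$$W(G_{\hat{\mathbf k}})=1-g\big(s+(t-s)\,\mathrm{err}\big).$$

By (A.4) and Lemma A.4, the regret averaged over $\mathbf k$ is at least $(g(t)-g(s))/8$. Now use (A.3) and take the supremum over $\tau$.

(ii) Put mass $1/v$ on each of $v$ shattered points, and use outcomes in $\{0,1\}$. Let $\theta=\sqrt{\epsilon\tau}/7\le\tau/7$. At each point, let $P(Y_0=0|X)=\tau/2$ and $P(Y_1=0|X)=\tau/2\pm\theta$, with independent uniform signs.

Fix all signs but one, and let $Q_0$ use the probability $\tau/2$ at the remaining point. For either value of that sign, $n\chi^2\le4\theta^2/(\epsilon\tau)=4/49<\frac18\log2$. By Lemma A.3, any rule assigns the worse treatment to an expected fraction at least $1/8$ of the points. Each such mistake raises $F_G(0)$ by $\theta/v$, and $F_G(0)\le\tau$ for every $G$. The average regret is thus at least $\omega(\tau)\theta/8$. ∎

### A.3 The upper bound for combined policies

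We return to the normalization $\Upsilon=1/2$, assume $b<\infty$, and put $\ell=1+\log b$. For $s\in[0,b]$, define

$$g^*(s)=\max_{0\le\tau\le1}\{g(\tau)-s\tau\}.$$

This function is continuous and non-increasing, with $g^*(0)=1$ and $g^*(b)=0$. For any measurable $\beta:[0,1]\to[0,b]$,

$$\underline W(G,\beta)\equiv1-\int_0^1[\beta F_G+g^*(\beta)]\,dy+\int_1^\infty\Lambda(F_G)\,dy\le W(G).$$

The secant slope makes this inequality nearly tight:

$$\underline W(G,\beta_G)\ge W(G)-J(G). \tag{A.5}$$

To see this, fix $y$. The concave function $g(\tau)-\beta_G\tau$ has a maximizer between $F_G$ and $\widehat F_G$. Indeed, it takes equal values at these points if they differ, and $\beta_G$ is a supergradient of $g$ there if they coincide. Hence

$$g^*(\beta_G)\le g(\max\{F_G,\widehat F_G\})-\beta_G\min\{F_G,\widehat F_G\}.$$

By (A.1), it follows that $\beta_GF_G+g^*(\beta_G)\le g(F_G)+|g(\widehat F_G)-g(F_G)|$. Integration gives (A.5).

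Call a pair $(G,\beta)$ *efficient* if $G\in\mathcal G$, the function $\beta:[0,1]\to[0,b]$ is non-increasing, $\beta F_G\le g(F_G)$, and

$$\underline W(G,\beta)\ge\sup_{\mathcal G^+}W-3/\bar m .$$

The next lemma shows that the low outcomes of all efficient pairs are concentrated where a single function is large.

**Lemma A.5.** *For each $P\in\mathcal P$ there is a non-random function $\phi$ of $Z$, with $1/4\le\phi\le b$ and $\mu\phi\le1$, such that for every efficient pair and every $k\ge1$,*

$$\int_0^1q_k(y)\,dy\le14\cdot2^{-k},\qquad q_k(y)\equiv\beta(y)\,\mu\big(S_{G,y}\cap\{\phi<2^{-9k-4}\beta(y)\}\big).$$

*Proof.* For each $m\in\{2,4,8,\dots,\bar m\}$, we construct $\phi_m\ge0$ with $\mu\phi_m\le4m^8$ such that every efficient pair satisfies

$$\int_0^1\!\int_{S_{G,y}}(\beta(y)-\phi_m)_+\,d\mu\,dy\le7/m. \tag{A.6}$$

This suffices. Take $\phi=\min\{b,\ 1/4+\sum_m\phi_m/(8m^9)\}$, so that $\mu\phi\le1$. If $m=2^k\le\bar m$, then $\phi<2^{-9k-4}\beta$ implies $\phi_m<\beta/2$, and (A.6) gives the claim. If $k>\bar k$, then $2^{-9k-4}\beta<1/4$, so $q_k=0$.

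*Step 1: constraints.* Call the numbers $\min\{s\in[0,b]:g^*(s)\le j/m\}$, for $j=1,\dots,m$, the grid slopes. Any $s\in[0,b]$ can be rounded down to a grid slope while raising $g^*$ by at most $1/m$.

A *constraint* $i$ consists of a level $y_i\in\{1/m,\dots,1\}$ and a grid slope $s_i$. There are at most $m^2$ constraints. A policy $H$ *meets* $i$ if $s_iF_H(y_i)\le1$.

Whenever some member of $\mathcal G$ meets both $i$ and $j$, possibly with $i=j$, fix one such member $G_{ij}=G_{ji}$. Summing over these ordered pairs, define a measure on $\mathcal X$ by

$$\nu(A)=P_X(A)+m^{-4}\sum_{(i,j)}s_i\,\mu\big(S_{G_{ij},y_i}\cap\{X\in A\}\big).$$

Its total mass is between 1 and 2.

*Step 2: the function $\phi_m$.* For each constraint $i$, build a list $\mathcal L_i$, starting from the empty list. Append any $H\in\mathcal G$ that meets $i$ and disagrees with all listed policies on a set of $\nu$-measure greater than $m^{-6}$. Stop when no such $H$ remains. As there are two treatments, each $x$ lies in at most two of these successive disagreement sets. Hence $|\mathcal L_i|\le4m^6$. Put

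$$E_i=\bigcup_{H\in\mathcal L_i}S_{H,y_i},\qquad\phi_m=\sum_is_i1_{E_i}.$$

Then $s_i\mu(E_i)\le4m^6$, so $\mu\phi_m\le4m^8$.

*Step 3: a competitor.* Let $(G,\beta)$ be efficient. On each interval $((l-1)/m,l/m]$, let $\beta'$ equal $\beta(l/m)$ rounded down as in Step 1. Then $\beta'\le\beta$. Since $g^*\circ\beta$ is non-decreasing with values in $[0,1]$,

$$\int_0^1g^*(\beta')\,dy\le\int_0^1g^*(\beta)\,dy+2/m. \tag{A.7}$$

Let $I$ be the set of the $m$ constraints $(l/m,\beta'(l/m))$. The policy $G$ meets all of them, so $G_{ij}$ is defined for all $i,j\in I$. Put

$$B=\bigcup_{i\in I}\bigcap_{H\in\mathcal L_i}(G\triangle H),\qquad G_0=\bigcup_{i\in I}\bigcap_{j\in I}G_{ij},\qquad G'=(G\setminus B)\cup(G_0\cap B).$$

The stopping rule in Step 2 gives $\nu(B)\le m^{-5}$. The formula for $G'$ has at most $1+32m^7+m^2\le34m^7$ occurrences, so $G'\in\mathcal G^+$.

We claim that for every $x$ and every $i\in I$, some $G_{ij}$ with $j\in I$ agrees with $G_0$ at $x$. If $x\notin G_0$, this follows from the definition of $G_0$. If $x\in G_0$, then $x\in\bigcap_{j\in I}G_{i'j}$ for some $i'\in I$, and so $x\in G_{ii'}$. Consequently,

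$$s_i\,\mu\big(S_{G_0,y_i}\cap\{X\in B\}\big)\le m^4\nu(B)\le1/m\qquad(i\in I). \tag{A.8}$$

*Step 4: comparison of welfare.* Fix $y\in(0,1]$, and let $i\in I$ correspond to the interval containing $y$. The set $S_{G,y}\cap\{X\notin B\}$ lies in $E_i$, so $\beta'(y)\le\min\{\beta(y),\phi_m\}$ on it. Together with (A.8), this gives

$$\beta'(y)F_{G'}(y)\le\beta(y)F_G(y)-\int_{S_{G,y}}(\beta(y)-\phi_m)_+\,d\mu+1/m. \tag{A.9}$$

Moreover, $\Lambda$ is 2-Lipschitz on $[1/2,1]$, so

$$\int_1^\infty|\Lambda(F_{G'})-\Lambda(F_G)|\,dy\le2E[1_B(X)(Y_0+Y_1)]\le2m^{-5/2}\le1/m. \tag{A.10}$$

By (A.7), (A.9) and (A.10), the left side of (A.6) is at most $\underline W(G',\beta')-\underline W(G,\beta)+4/m$. Since $\underline W(G',\beta')\le\sup_{\mathcal G^+}W$, efficiency gives (A.6). ∎

**Lemma A.6.** *Let $\Psi$ be the supremum of $\int_0^1\beta(y)\,|\mu_n(S_{G,y})-\mu(S_{G,y})|\,dy$ over efficient pairs, or zero if there are none. Then $E\Psi\le C(\Gamma_\circ\sqrt\epsilon+b^2\epsilon)$.*

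*Proof.* Fix $y$. Consider the sets $S=S_{G,y}\cap\{a\le\phi<a'\}$, where $G\in\mathcal G$ and $1/4\le a<a'\le\infty$. By (F1), the functions $\sqrt a\,1_S$ form a VC-subgraph class of dimension at most $Cv$. Its envelope is $\sqrt\phi\le\sqrt b$.

Apply Lemma A.1(b) with $\tau=\max\{a\mu(S),b^{-3}\}\le1$, and divide by $\sqrt a$. We obtain $\Xi_y$ with $\|\Xi_y\|_2\le C$ such that, for all these sets,

$$|\mu_n(S)-\mu(S)|\le\Xi_y\Big(\sqrt{\epsilon\,\mu(S)L(a\mu(S))}+\sqrt{\epsilon\ell/b^3}+\sqrt b\,\ell\epsilon\Big). \tag{A.11}$$

We call the first term the main term, and read it as zero if $\mu(S)=0$. The inequality also holds for $0<a<1/4$, because $\phi\ge1/4$ and $L$ is decreasing.

Take an efficient pair, suppress $y$, and put $p=\beta F_G\le g(F_G)$. Suppose first that $p>0$. Then

$$\beta\,pL(p)\le\frac{g(F_G)}{F_G}\,g(F_G)L(g(F_G))\le\Gamma_\circ^2. \tag{A.12}$$

Let $k_0$ be the smallest positive integer with $2^{-k_0/2}\le p$, so that $k_0\le3L(p)$. Put $a_k=2^{-9k-4}\beta$. Partition $S_{G,y}$ into the piece where $\phi\ge a_{k_0}$ and the pieces where $a_k\le\phi<a_{k-1}$, for $k_0<k\le\bar k$. Apply (A.11) to each piece and multiply by $\beta$.

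There are at most $C\ell$ pieces. Apart from the factor $\Xi_y$, the last two terms of (A.11) therefore contribute at most

$$Cb\ell\big(\sqrt{\epsilon\ell/b^3}+\sqrt b\,\ell\epsilon\big)\le C(\sqrt\epsilon+b^2\epsilon).$$

A piece $S$ with lower threshold $a_k$ contributes the main term

$$\sqrt{\epsilon\,\beta\,p_kL(2^{-9k-4}p_k)},\qquad p_k\equiv\beta\mu(S)\le p,$$

which is increasing in $p_k$. For $k=k_0$, this is at most $C\Gamma_\circ\sqrt\epsilon$ by (A.12). For $k>k_0$, we have

$$\beta\le\Gamma_\circ^2/p\le2^{k/2}\Gamma_\circ^2,\qquad p_kL(2^{-9k-4}p_k)\le Ck(p_k+2^{-k}),\qquad p_k\le q_{k-1}(y).$$

The main terms thus sum to at most $C\Gamma_\circ\sqrt\epsilon\,\psi(y)$, where

$$\psi(y)=1+\sum_{k\ge2}\sqrt{k\,2^{k/2}\big(q_{k-1}(y)+2^{-k}\big)} .$$

If $p=0$, use the single piece $S_{G,y}$ with $a=1/4$. Its main term contributes zero, so the same bounds hold.

Lemma A.5 and Minkowski's inequality give $\|\psi\|_{L_2[0,1]}\le1+C\sum_k\sqrt k\,2^{-k/4}\le C$, uniformly over efficient pairs. By the Cauchy–Schwarz inequality in $y$,

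$$\Psi\le C\,(\Gamma_\circ\sqrt\epsilon+b^2\epsilon)\Big(\int_0^1\Xi_y^2\,dy\Big)^{1/2}.$$

Taking expectations proves the lemma. ∎

**Proof of Theorem 4.1.** We have $\bar m\le2b^{1/9}$. By (F1), the VC-dimension of $\mathcal G^+$ is at most $d=Cvb^{7/9}\ell$. If $\epsilon_d>1$, then $b^2\epsilon\ge c$ and the bound is trivial. Otherwise, let $\Omega^+$ be the event of Lemma A.2 for $\mathcal G^+$, and put $\mathcal E=\sup_{\mathcal G^+}(J+J')$. We bound the regret on three events.

The complement of $\Omega^+$ contributes at most $C\epsilon_d\le Cb^2\epsilon$ to expected regret.

On $\Omega^+\cap\{\mathcal E>1/(2\bar m)\}$, we use $\widehat W(\widehat G^\circ)\ge\widehat W(\widehat G)$. Regret is then at most $2\mathcal E\le4\bar m\mathcal E^2$. By Lemma A.2 and (2.1), this event contributes at most

$$C\bar m\,\Gamma^2\epsilon_d\le Cb^{17/9}\ell^2\epsilon\le Cb^2\epsilon .$$

Finally, consider $\Omega^+\cap\{\mathcal E\le1/(2\bar m)\}$. If the rule switches to $\widehat G^+$, its regret is at most $2\mathcal E-1/\bar m\le0$. If it does not, then

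$$W(\widehat G)\ge\sup_{\mathcal G^+}W-1/\bar m-2\mathcal E\ge\sup_{\mathcal G^+}W-2/\bar m .$$

In that case, (A.5) shows that $(G,\beta_G)$ is efficient for every $G\in\mathcal G$ with $W(G)\ge W(\widehat G)$. For these policies, (A.1) and (A.2) give $J(G)\le2\Psi+2\Theta$, where $\Theta$ refers to the class $\mathcal G$. Regret is therefore at most

$$4\Psi+4\Theta+2\sup_{\mathcal G}J' .$$

The event $\Omega^+$ is contained in the corresponding event for $\mathcal G$. Lemma A.6, together with Lemma A.2 applied to $\mathcal G$, completes the proof. ∎

### A.4 The lower bound for arbitrary rules

Let $z\in\{0,1\}^N$ and $u\in\{0,1\}^{N-1}$, and write $|z|$ and $|u|$ for their numbers of ones. Let $z^k$ be the $k$-th unit vector, and define $u^k$ by $u^k_l=1\{l<k\}$. The next lemma produces $N$ tied optima from any amount of curvature.

**Lemma A.7.** *Suppose that $\Lambda$ is not affine on the open interval $I\subset(0,1)$. For all $N$ above a threshold depending only on $I$ and $\Lambda|_I$, there are affine functions $T_1\le\dots\le T_M$ of $(z,u)$ with values in $I$, and weights $\lambda_j\ge0$ summing to one, such that $V=\sum_j\lambda_j\Lambda(T_j)$ satisfies*

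$$V(z^k,u^k)=\max V\quad(k=1,\dots,N),\qquad V(0,u)\le\max V-N^{-18}\quad\text{for all }u .$$

*Proof.* Choose $p<q$ in $I$ with $\omega(p)>\omega(q)$, and $\eta>0$ with $[p-3\eta,q+2\eta]\subset I$. Put $h=N^{-5}$. For $t$ on the grid $h\mathbb Z$, let

$$\Delta(t)=\Lambda(t-h)+\Lambda(t+h)-2\Lambda(t)\in[0,1].$$

The sum of $\Delta$ over the grid points in $[p-h,q+h]$ telescopes, and is at least $h(\omega(p)-\omega(q))$. There are at most $1/h$ terms, so one of these points, $t^*$, satisfies

$$\theta\equiv\Delta(t^*)/2\ge h^2(\omega(p)-\omega(q))/2 .$$

Call a grid point of $[p-\eta,q+\eta]$ *heavy* if $\Delta(t)>\theta$.

We first obtain the required maximizers and a gap of $\theta$ at $z=0$, with unnormalized weights. For now, we allow ourselves to add a linear function of $(z,u)$ whose coefficients are at most $2N$ in absolute value.

*Case 1: there are at least $N^2$ heavy points.* Choose heavy points $t_{kl}$, for $1\le k<l\le N$, at mutual distances of at least $2h$. Use the functions $t_{kl}+h(z_k-z_l)$ with weights $\theta/\Delta(t_{kl})<1$. These functions are ordered in the same way as the points $t_{kl}$.

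For binary arguments, $\Lambda(t+h(z_k-z_l))$ equals an affine function minus $\Delta(t)z_kz_l$. The weighted sum is therefore an affine function minus $\theta\binom{|z|}2$. After adding a suitable linear function, it equals a constant plus

$$\theta\Big(|z|-\binom{|z|}2\Big).$$

This expression is maximal at every unit vector, and is smaller by $\theta$ at $z=0$.

*Case 2: there are fewer than $N^2$ heavy points.* A heavy point can be written as $t^*+rjh$, with $0<|j|<N$, for fewer than $N$ positive integers $r$. Hence there is $r\in\{2,\dots,N^3+1\}$ such that none of the points $t^*+rjh$, $0<|j|<N$, is heavy. Since $rNh\le2/N$, these points lie in $[p-\eta,q+\eta]$ for large $N$. They therefore all have $\Delta\le\theta$.

Put $\sigma=1+|u|$. Use the $2N$ functions

$$t^*+rh(j-\sigma)\pm hz_j,\qquad j=1,\dots,N,$$

each with weight one. They are ordered because $r\ge2$. The weighted sum is

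$$\varphi(\sigma)+\sum_jz_j\,\Delta\big(t^*+rh(j-\sigma)\big),\qquad\varphi(\sigma)\equiv2\sum_j\Lambda\big(t^*+rh(j-\sigma)\big).$$

Subtract the linear function $\theta|z|+\sum_l(\varphi(l+1)-\varphi(l))u_l$. Since $\varphi$ is convex, its increments are non-decreasing, so

$$\varphi(\sigma)-\sum_l(\varphi(l+1)-\varphi(l))u_l\le\varphi(1),$$

with equality at each $u^k$. The coefficient of $z_j$ is now $\theta$ for $j=\sigma$, and is non-positive for every other $j$. The maximum is thus $\varphi(1)+\theta$, and it is attained at each $(z^k,u^k)$. At $z=0$ the value is at most $\varphi(1)$.

*The linear function.* For each of the $2N-1$ binary variables $\xi$, add a function $t_\xi\pm h\xi$. For large $N$, we can place these functions in $[p-3\eta,p-2\eta]$ with non-overlapping ranges, below all the others. The expression $\Lambda(t_\xi\pm h\xi)$ is affine in $\xi$. Its coefficient has whichever sign we choose, and has magnitude at least $h\omega(p)>0$. Weights of at most $2N/(h\omega(p))$ therefore produce the required linear function, up to a constant.

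The total weight is at most $N^2+4N^7/\omega(p)$. After normalizing, the gap is at least a positive multiple of $N^{-17}$, which exceeds $N^{-18}$ for large $N$. ∎

**Proof of Theorem 4.2.** Order the intervals from left to right, and shrink $I_1$ if necessary so that $\inf I_1>0$. Fix $\tau>0$ with $g(\tau)\le\gamma$, and put $N=\lfloor g(\tau)^{-1/19}\rfloor$. Choose $\gamma$ so small that Lemma A.7 applies to every $I_i$, and that

$$N\ge\max\{2,v\},\qquad2N^{-18}\le\inf I_1,\qquad\log N\ge L(g(\tau))/40 .$$

Take $s,t$ from Lemma A.4. Then $t\le g(t)\le N^{-19}\le N^{-18}/v$.

*The population.* Encode a decision set $G$ by $z_{ik}=1_G(x_{ik})$ for $k\le N$, and $u_{il}=1_G(x'_{il})$ for $l<N$. Apply Lemma A.7 to $I_i$ and the variables $(z_i,u_i)$, and call the resulting function $V_i$. Concatenate the $v$ lists into $T_1\le\dots\le T_M$, and divide the weights by $v$. Add the functions

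$$T_{-1}=0,\qquad T_0=\frac{2t}v\sum_{i,k}z_{ik},\qquad T_{M+1}=1 .$$

Since $T_0\le2tN\le\inf I_1$, the whole sequence is ordered.

For $0\le j\le M+1$, the increment $T_j-T_{j-1}$ is a non-negative affine function of the binary variables. Let $\alpha_{j\xi}$ be its coefficient on the variable $\xi$, and let $\pi_j\ge0$ be its minimum. Then

$$T_j-T_{j-1}=\pi_j+\sum_\xi\big[\alpha_{j\xi}^+\,\xi+\alpha_{j\xi}^-\,(1-\xi)\big].$$

The increments sum to one, so $\sum_j\alpha_{j\xi}^+=\sum_j\alpha_{j\xi}^-$. Give this common mass to the covariate point associated with $\xi$. Divide it among *types* $j=0,\dots,M+1$, in amounts $\alpha_{j\xi}^+$ under treatment 1 and $\alpha_{j\xi}^-$ under treatment 0. At $x_0$, place mass $\pi_j$ of type $j$ under both treatments. The total mass is one, and under any $G$ the mass of type $j$ is $T_j-T_{j-1}$.

Give type $j\ge1$ the outcome $1+\lambda_1+\dots+\lambda_{j-1}\in[1,2]$. Type 0 occurs only at treated points $x_{ik}$, with mass $2t/v$ at each. Give it outcome 0 or 1 with equal probability. This is a base population for Lemma A.4. Under $P_{\mathbf k}$, every decision set satisfies

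$$W(G)=1-g(F_G(0))+\frac1v\sum_iV_i(z_i,u_i),\qquad F_G(0)=\frac1v\sum_{i,k}z_{ik}\big(t-(t-s)1\{k=k_i\}\big).$$

*The regret.* The policy $G_{\mathbf k}\in\mathcal G_v$ maximizes every $V_i$ and has $F_{G_{\mathbf k}}(0)=s$. For an arbitrary $G$, let $\hat k_i$ be the smallest $k$ with $z_{ik}=1$, or 1 if there is none. If $z_i=0$ for some $i$, then

$$W(G_{\mathbf k})-W(G)\ge N^{-18}/v-g(s)\ge g(t)-g(s).$$

Otherwise $F_G(0)\ge s+(t-s)\,\mathrm{err}$, and (A.4) applies. In both cases,

$$W(G_{\mathbf k})-W(G)\ge\mathrm{err}\cdot\big(g(t)-g(s)\big).$$

The theorem follows from Lemma A.4 and $\log N\ge L(g(\tau))/40$. ∎

**Proof of Corollary 4.1.** Theorem 3.1 and (2.1) show that (a) implies (b), and (b) clearly implies (c). If $\Lambda$ is affine, then $\Gamma=1$, and the final claim follows from Theorems 3.1 and 3.2(ii). Assume from now on that $\Lambda$ is not affine.

Place the points of $\mathcal G_1$ in the plane as $x_{1k}=(k,-1/k)$, $x'_{1l}=(l+1,0)$ and $x_0=(0,-3)$. The quadrant

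$$\big(-\infty,\ k+\tfrac12\big)\times\big(-1/(k-\tfrac12),\ \infty\big)$$

picks out exactly $G_k$. Regret against the quadrant class is thus at least regret against $\mathcal G_1$, and Theorem 4.2 applies with $v=1$.

Suppose that (c) holds. Multiply the bound of Theorem 4.2 by $\sqrt n$ and let $n\to\infty$ with $\tau$ fixed. This gives a constant $K$ such that $g(\tau)^2L(g(\tau))\le K\tau$ for all small $\tau$. In particular $g(\tau)\le\sqrt{K\tau}$, so $L(g(\tau))\ge L(\tau)/3$ for small $\tau$. Substituting back gives (a).

Finally, suppose that $g(\tau)=O(\tau^a)$. There is $\tau_1>0$ such that $g(\tau)\le\gamma$ and $L(g(\tau))\ge aL(\tau)/2$ for all $\tau\le\tau_1$. Theorem 4.2 matches the contribution of these ranks to $\Phi$. Ranks above $\tau_1$ contribute $O(n^{-1/2})$, which Theorem 3.2(ii) matches. Theorem 3.1 supplies the upper bound. The constants $v$ and $\kappa$ do not affect the order, because $\Phi(\epsilon)\le\Phi(K\epsilon)\le\sqrt K\,\Phi(\epsilon)$ for $K\ge1$. ∎
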